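# Federated Learning Aggregation with Signed Weights: A Fourth-Order Strategy and a Matching Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning, a server repeatedly combines models that clients have trained for several steps on their own data. Under plain averaging (FedAvg), these local steps leave an error of order $R^{-2}$ after $R$ rounds, known as client drift. In this paper, we determine how much of it can be removed by the aggregation coefficients alone, when they are bounded real numbers summing to one. For strongly convex losses with Lipschitz Hessians, we construct a randomized strategy with drift error $\tilde O(R^{-4})$, whatever the number of clients. Negative coefficients are essential: with many clients, every nonnegative strategy remains at $\Omega(R^{-2})$. Conversely, when rounds consist of many small local steps, no strategy beats $R^{-4}$, even with full knowledge of infinitely smooth losses. We also find the optimal error under gradient noise, up to logarithmic factors.

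## 1 Introduction

Communication is often the scarce resource when a model is trained across many devices. Clients therefore take many gradient steps between two exchanges. If their data differ, each client moves toward its own optimum, and averaging does not fully undo these moves. A simple remedy to try is to change the weights of the average, since this requires no additional message or state on the clients.

**Federated learning protocol.** There are $N$ clients and $R$ rounds. In each round, every client runs $E$ stochastic gradient steps from the global model. The server then replaces that model by a weighted sum of the results. Each client takes $T=ER$ steps in total.

**Model aggregation.** In 2017, McMahan et al. [9] introduced FedAvg. In 2020, Koloskova et al. [6] and Woodworth et al. [15] bounded its error on smooth strongly convex problems by $\tilde O(R^{-2}+\sigma^2/(NT))$, where $\sigma^2$ is the gradient variance. Karimireddy et al. [5] showed that the first term is unavoidable for fixed convex weights. Finer lower bounds for uniform averaging followed [4, 10].

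In 2022, Ben Mansour et al. [2], building on Cho et al. [3], analyzed coefficients that change at every round. Their bound divides the cost of local steps by a skew parameter of the strategy, which suggests that good coefficients reduce this cost. They leave open the effect of hybrid strategies, of the learning rate, and of the number of local steps.

Their framework contains sequential training, in which one client has all the weight in each round. For random orders, Li and Lyu [7] obtained a drift error $\tilde\Theta(N/R^2)$ in our notation. Reversing every second pass helps on quadratics (Rajput et al. [11]), and gives a fourth-order squared bias when combined with momentum (Shaw and Whalley [12]). These methods need complete passes, hence $R\ge N$. Drift can also be reduced outside this protocol, by a server learning rate or control variates [5], or by extrapolating between two separate runs [8].

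**Our contribution.** The update rule of [2] only asks that the coefficients sum to one, although its analysis uses nonnegativity. We study this rule with signs allowed, and show that its optimal worst-case error is, up to logarithms,

$$\Phi:=\min\left\{\frac1{R^2}+\frac{\sigma^2}{NT},\ \ \frac1{R^4}+\frac{\sigma^2}{T}\right\}.$$

Our strategy transfers the drift of the whole population to a random sample of clients, and then cancels it on that sample. Our lower bound covers adaptive and hybrid strategies. It resembles Sheng's order barrier for splitting methods [13], but that barrier requires positive coefficients and ours does not.

## 2 Analysis of signed aggregation for Federated Learning

### 2.1 Framework of the analysis

Let $F=\sum_ip_iF_i$, where $p$ is a probability vector. Denote its minimizer by $w^\star$ and its minimum by $F^\star$. Round $r\in\{0,\dots,R-1\}$ is

$$w^i_{r,0}=w_r,\qquad w^i_{r,k+1}=w^i_{r,k}-\eta_{r,k}\,g_i(w^i_{r,k}),\qquad w_{r+1}=\sum_i\alpha_r^i\,w^i_{r,E},$$

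where $g_i$ is a stochastic gradient of $F_i$ and $\sum_i\alpha^i_r=1$.

A *strategy* consists of deterministic positive learning rates and a rule that chooses $\alpha_r$ before the noise of round $r$ is drawn. The rule may use the past, independent randomness, and complete knowledge of the losses.

The *length* of a round is $h_r=\sum_k\eta_{r,k}$, and we set $b_r=\min(h_r,1)$. A strategy is:

- *$B$-bounded* if $\|\alpha_r\|_1\le B$ for all $r$;
- *$\varepsilon$-fine* if $\eta_{r,k}\le\varepsilon b_r$ for all $r,k$.

Nonnegative coefficients, including all those proposed in [2], correspond to $B=1$. Some condition like fineness is needed for a lower bound, because FedAvg with a single effective local step has no drift. A rate that is constant within each round is $\varepsilon$-fine if it is at most $\varepsilon$ and $E\ge1/\varepsilon$.

### 2.2 Assumptions of the analysis

**Assumption 1 (Smoothness and convexity).** Each $F_i$ is $L$-smooth and $\mu$-strongly convex.

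**Assumption 2 (Noise).** Conditionally on all previous draws of all clients, the error $g_i-\nabla F_i$ has mean zero and second moment at most $\sigma^2\le1$.

**Assumption 3 (Scale).** $\|w_0-w^\star\|\le\zeta$, and $\|\nabla F_i(w^\star)\|\le\zeta$ for all $i$.

**Assumption 4 (Lipschitz Hessians).** Each $\nabla^2F_i$ is $M$-Lipschitz in operator norm.

**Remark 1.** Assumption 4 is not made in [2]. Theorem 3 shows that it cannot simply be dropped.

### 2.3 Preliminaries

Translate so that $w^\star=0$, and define

$$v_i=\nabla F_i(0),\quad H=\nabla^2F(0),\quad D_i=\nabla^2F_i(0)-H,\quad d_i=D_iv_i,\quad\theta=1-\tfrac1E.$$

For $z\in\mathbb R^N$, write $v_z=\sum_iz_iv_i$, and likewise $D_z$ and $d_z$. Then $v_p=0$ and $D_p=0$. The vector $d_p$ is the leading drift of FedAvg.

In the upper bounds, constants depend only on $\mu,L,M,\zeta$. Fix $h>0$ below a sufficiently small such constant. A *standard round* $(\ell,\alpha)$ has $\ell\in\{1,3\}$, constant learning rate $\ell h/E$, and $\|\alpha\|_1\le10$. A *balanced group* consists of at most three consecutive standard rounds with $\sum_j\ell_j(\alpha_j-p)=0$. The next three lemmas are proved in Appendix A.1.

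**Lemma 1.** Run $n$ balanced groups with fixed coefficients satisfying $\|\alpha\|_2^2\le A$. Let $w$ be the result, and $\bar w$ the result without noise. Then

$$\|\bar w\|\le\zeta e^{-\mu hn/2}+Ch,\qquad\mathbb E\|w-\bar w\|^2\le C(Ah+h^2)\,\sigma^2/E.$$

**Lemma 2.** Let $z$ be a probability vector. Consider three standard rounds with $\alpha_j=p+(\tau_j/\ell_j)(z-p)$, where $\sum_j\tau_j=0$ and $|\tau_j|\le7$. Put $X_j=\sum_{l<j}\tau_l$. Without noise, these rounds map $w=O(h)$ to

$$w-h\Big(\sum_j\ell_j\Big)Hw+h^2U+O(h^3),$$

where

$$U=\sum_j\Big[\tfrac\theta2\ell_j^2\,d_p+\tfrac\theta2\ell_j\tau_j\,(d_z-d_p+Hv_z)+\ell_jX_j\,Hv_z-\tfrac12\tau_j^2\,D_zv_z\Big].$$

**Lemma 3.** Let $m,k\ge1$ be integers and $K=32m^3k$. There are $\lambda_0,\dots,\lambda_{K-1}\in[0,2]$ such that, for every residue $j$ modulo $k$ and every polynomial $f$ of degree at most $m$,

$$\sum_{n\equiv j}\lambda_nf(n)=\frac1k\sum_{n=0}^{K-1}f(n).$$

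Lemma 3 is a variant of the classical existence of nonnegative quadrature rules on equidistant nodes [14].

### 2.4 Main theorems and corollary

**Theorem 1.** Under Assumptions 1–4, there are $C,R_0$ depending only on $\mu,L,M,\zeta$ with the following property. For all $N$, $p$, $E\ge2$ and $R\ge R_0$, in any dimension, the $10$-bounded strategy FedSigned of Section 3.2 satisfies

$$\mathbb E F(w_R)-F^\star\le C\left(\frac{\ln^8R}{R^4}+\frac{\sigma^2\ln R}{T}\right).$$

In the remaining statements, $N$ is even, $p_i=1/N$, and $(\mu,L,M,\zeta)=(\frac12,4,1,2)$.

**Theorem 2.** For every $B\ge1$ there are $\varepsilon,c>0$, depending only on $B$, and instances satisfying Assumptions 1–4, independent of $R$ and $E$, as follows.

(a) On a noise-free instance in $\mathbb R^3$ with $C^\infty$ losses, every $B$-bounded $\varepsilon$-fine run satisfies $F(w_R)-F^\star\ge cR^{-4}$ for all $R\ge1$.

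(b) For each $\sigma\in[0,1]$, on an instance in $\mathbb R^{N+5}$, every $B$-bounded $\varepsilon$-fine strategy satisfies $\mathbb EF(w_R)-F^\star\ge c\,\Phi$.

**Corollary 1.** Let $B\ge10$, $E\ge1/\varepsilon$ and $R\ge R_0$. The optimal worst-case expected error of $B$-bounded $\varepsilon$-fine strategies lies between $c\,\Phi$ and $C\,\Phi\ln^8R$.

The last theorem shows that Theorem 1 fails without negative coefficients, and also without Assumption 4.

**Theorem 3.**

(a) There are absolute constants $c,C>0$ and, for each $N$, a noise-free quadratic instance satisfying Assumptions 1–4 on which every nonnegative $\frac12$-fine run has $F(w_R)-F^\star\ge cR^{-2}$ whenever $N\ge CR$.

(b) For every $B\ge1$ there are $\varepsilon,c>0$ and, for each $N,R$, a noise-free instance satisfying Assumptions 1–3 on which every $B$-bounded $\varepsilon$-fine run has $F(w_R)-F^\star\ge cR^{-2}$.

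**Remark 2.** Theorems 2(a) and 3 hold for each individual run. Their proofs allow the learning rates and the number of local steps to be chosen adaptively. The instances are also $L$-smooth for every $L\ge4$. Hence the schedule $\eta_t=1/(\mu t+4L)$ of [2] is covered once $L$ and $E$ are large enough constants.

### 2.5 Algorithmic consequences of the main results

**Noise-free case.** For large populations, $N\ge CR$, the optimal errors are as follows, up to logarithms.

| Coefficients | Assumptions 1–3 | Assumptions 1–4 |
|---|---|---|
| Nonnegative | $R^{-2}$ | $R^{-2}$ |
| Signed and bounded | $R^{-2}$ | $R^{-4}$ |

In this regime, no loss-based strategy of [2], and no hybrid of them, improves the worst-case order of FedAvg. By Theorem 2(a), further smoothness does not improve the last entry.

**General case.** Take $\sigma=1$. The rate $1/T$ considered in [2] is attainable, up to logarithms, with $R\approx T^{1/4}$ rounds and no fewer. Nonnegative coefficients need $R\gtrsim T^{1/2}$ when $N\ge C\sqrt T$.

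This saving costs the factor $1/N$ in the noise term. By Theorem 2(b), no strategy keeps both advantages. The better of FedAvg and FedSigned is always nearly optimal.

## 3 Strategies

### 3.1 Pure strategies

Each of the following is a balanced group. We write $e_i$ for the $i$-th basis vector.

**FedAvg.** One round with $\ell=1$ and $\alpha=p$.

**FedProbe$(i,\lambda)$.** For $\lambda\in[0,2]$, take the three rounds of Lemma 2 with

$$z=e_i,\qquad\ell=(1,1,1),\qquad\tau=\sqrt{7\theta\lambda/3}\;(1,-2,1).$$

Here $\sum\ell_j\tau_j=\sum\ell_jX_j=0$, so

$$U=\tfrac{3\theta}2\,d_p-7\theta\lambda\,d_i.\tag{1}$$

*Interpretation:* Oscillating the weight of a client subtracts a chosen multiple of its drift. When $N\gg R$, only a sample of the clients can be treated, and this leaves a sampling error.

**FedTransfer$(q)$.** For a probability vector $q$, take

$$z=q,\qquad\ell=(1,3,1),\qquad\tau=\Big(-\tfrac74(1+\theta),\ 7,\ -\tfrac74(3-\theta)\Big).$$

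Here $\sum\ell_j^2=11$, $\sum\ell_j\tau_j=14$ and $\sum\ell_jX_j=4\tau_1+\tau_2=-7\theta$. Hence

$$U=-\tfrac{3\theta}2\,d_p+7\theta\,d_q-\beta D_qv_q,\qquad\beta=\tfrac12\textstyle\sum_j\tau_j^2.\tag{2}$$

*Interpretation:* Progress is linear in the length of a round, while drift is quadratic. As in Richardson extrapolation, two lengths let us separate them. The progress still comes from $p$, but the drift now comes from $q$. If $q$ is a random sample, the extra term $D_qv_q$ is a product of two sampling errors.

For $E\ge2$, both strategies have $|\tau_j/\ell_j|\le35/8$. Thus $\|\alpha_j\|_1\le1+35/4<10$.

### 3.2 Hybrid strategy

**FedSigned.** Set

$$h=\frac{8\ln R}{\mu R},\qquad m=\Big\lceil\frac{90L}{\mu}\ln R\Big\rceil,\qquad k=\Big\lfloor\frac{R}{384m^3}\Big\rfloor,\qquad K=32m^3k.$$

1. Draw $i_0,\dots,i_{k-1}$ independently from $p$, and let $q=\frac1k\sum_je_{i_j}$.
2. Run FedAvg for $R-6K$ rounds.
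3. For $n=0,\dots,K-1$, run FedTransfer$(q)$ and then FedProbe$(i_{n\bmod k},\lambda_n)$, with $\lambda_n$ from Lemma 3.

All coefficients are fixed before training. No loss value or Hessian is evaluated.

## 4 Conclusion and discussion

**Contribution.** We have determined, up to logarithms, what bounded aggregation coefficients can achieve in the update rule of [2]. Signed coefficients reduce the drift error from $R^{-2}$ to $R^{-4}$ for any number of clients, and this exponent is optimal.

**Limitation.** We have not optimized the dependence on the condition number. The constants of FedSigned are large, and we make no claim about its practical performance. The lower bounds for signed coefficients need a fineness that depends on $B$.

**Further work.** It remains to remove the logarithms, and to decide whether the barrier persists for quadratic losses or for unbounded coefficients.

## A Complete version of the proofs

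### A.1 Proof of preliminary lemmas

*Proof of Lemma 1.* Consider one group, started at $w$, and let $\ell=\sum_j\ell_j$. Index by $s$ the local steps of all clients in the group. Step $s$ queries client $i_s$ at a point $u_s$, with noise $\xi_s$.

Since the coefficients sum to one, each query point and the output $w^+$ have the form

$$w-\sum_s\beta_s\big(\nabla F_{i_s}(u_s)+\xi_s\big),\qquad\sum_s|\beta_s|\le Ch,\qquad\sum_s\beta_s^2\le Ch^2/E,$$

with deterministic $\beta_s$. For $w^+$, the $\beta_s$ of client $i$ sum to $\ell hp_i$ by balance, and $\sum_s\beta_s^2\le CAh^2/E$.

Use bars for the noise-free run, and let $\rho=\max_s\|\bar u_s-\bar w\|$. Then $\rho\le Ch(1+\|\bar w\|+\rho)$, so $\rho\le Ch(1+\|\bar w\|)$. Moreover,

$$\bar w^+=\bar w-\ell h\nabla F(\bar w)+O(h\rho).$$

The gradient step is a $(1-\mu h)$-contraction fixing $0$. Hence $\|\bar w^+\|\le(1-\mu h/2)\|\bar w\|+Ch^2$. This gives the first claim, without using Assumption 4, and shows that $\rho=O(h)$.

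Now let $\Delta=w-\bar w$ and $y_s=u_s-\bar u_s-\Delta$. The representation above gives

$$\max_s\|y_s\|_{L^2}\le Ch\Big(\|\Delta\|_{L^2}+\max_s\|y_s\|_{L^2}+\sigma/\sqrt E\Big),$$

and the middle term on the right can be absorbed. By Assumption 4,

$$\big\|\nabla F_i(u_s)-\nabla F_i(\bar u_s)-\nabla F_i(w)+\nabla F_i(\bar w)\big\|\le L\|y_s\|+M\rho\|\Delta\|.$$

Therefore

$$\Delta^+=\big[\Delta-\ell h(\nabla F(w)-\nabla F(\bar w))\big]-\sum_s\beta_s\xi_s+\mathcal R,$$

with $\|\mathcal R\|_{L^2}\le Ch^2(\|\Delta\|_{L^2}+\sigma/\sqrt E)$. The first two terms are orthogonal in $L^2$. Young's inequality with parameter $\mu h$ yields

$$\mathbb E\|\Delta^+\|^2\le(1-\mu h/2)\,\mathbb E\|\Delta\|^2+C(Ah^2+h^3)\sigma^2/E.$$

Iterating from $\Delta=0$ proves the second claim. ∎

*Proof of Lemma 2.* Consider one round $(\ell,\alpha)$ with rate $\eta=\ell h/E$, started at $w=O(h)$. The $k$-th local iterate of client $i$ is $w-k\eta v_i+O(h^2)$. By Assumption 4, its gradient is $v_i+(H+D_i)(w-k\eta v_i)+O(h^2)$.

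Sum over $k<E$, use $\eta^2E(E-1)=\theta\ell^2h^2$, and aggregate:

$$w^+=w-\ell h\big(v_\alpha+(H+D_\alpha)w\big)+\tfrac\theta2\ell^2h^2(d_\alpha+Hv_\alpha)+O(h^3).$$

In the group of three rounds, the model before round $j$ is thus $w-hX_jv_z+O(h^2)$. That round adds

$$-h\tau_jv_z-h(\ell_jH+\tau_jD_z)(w-hX_jv_z)+\tfrac\theta2h^2\big[\ell_j^2d_p+\ell_j\tau_j(d_z-d_p+Hv_z)\big]+O(h^3).$$

Sum over $j$, using $\sum\tau_j=0$ and $\sum\tau_jX_j=-\frac12\sum\tau_j^2$. ∎

*Proof of Lemma 3.* Fix $j$. Write $\|f\|=\max_{[0,K]}|f|$ and

$$e(f)=\frac1k\sum_{n<K}f(n)-\sum_{n\equiv j}f(n).$$

Split the sums into consecutive windows of $k$ integers. Each window contributes at most the variation of $f$ on it. Since $f$ has at most $m$ monotone pieces, $|e(f)|\le2m\|f\|$.

Markov's polynomial inequality states that $|f'|\le2m^2\|f\|/K$ on $[0,K]$. So $|f|\ge\|f\|/2$ on a half-open subinterval of length $K/(4m^2)=8mk$. This interval contains $8m$ nodes $n\equiv j$. Hence

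$$|e(f)|\le\sum_{n\equiv j}|f(n)|.$$

By the Hahn–Banach theorem, $e(f)=\sum_{n\equiv j}(\lambda_n-1)f(n)$ for some numbers with $|\lambda_n-1|\le1$. ∎

### A.2 Proof of the upper bound (Theorem 1)

For large $R$, we have $R/24\le K\le R/12$. Condition on the sampled clients and first consider the noise-free run. By Lemma 1, the model is $O(h)$ throughout step 3 of FedSigned. By Lemma 2, (1) and (2), block $n$ of that step acts as

$$w\mapsto(I-8hH)w+7\theta h^2\big(d_q-\lambda_nd_{i_{n\bmod k}}\big)-\beta h^2D_qv_q+O(h^3).$$

Let $W(n)=(I-8hH)^{K-1-n}$. We have $\sum_n\|W(n)\|\le1/(8\mu h)$ and $\|(I-8hH)^K\|\le R^{-8/3}$. Consequently,

$$\|\bar w_R\|\le Ch^2+Ch\|D_qv_q\|+7h^2\Big\|\sum_{n<K}W(n)\big(d_q-\lambda_nd_{i_{n\bmod k}}\big)\Big\|.\tag{3}$$

**Bound for the last sum.** Since $d_q=\frac1k\sum_jd_{i_j}$, Lemma 3 shows that this sum vanishes if $W$ is replaced by a matrix polynomial of degree at most $m$.

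Write $W(n)=\exp(-(K-1-n)J)$, where $0\preceq J\preceq16hL\,I$. Then $K\|J\|\le11(L/\mu)\ln R\le m/e^2$. The Taylor polynomial of degree $m$ therefore approximates $W$ within

$$\frac{(m/e^2)^{m+1}}{(m+1)!}\le e^{-m}\le\frac1R.$$

So the sum is $O(K/R)=O(1)$.

**Bound for $D_qv_q$.** We have $D_qv_q=k^{-2}\sum_{j,l}D_{i_j}v_{i_l}$. Expand its squared norm. Since $D_p=0$ and $v_p=0$, a term has mean zero if one of its four indices occurs only once. At most $3k^2$ terms remain, so

$$\mathbb E\|D_qv_q\|^2\le3L^2\zeta^2/k^2.$$

**Main part of the proof.** Now (3) gives $\mathbb E\|\bar w_R\|^2\le C(h^4+h^2/k^2)\le CR^{-4}\ln^8R$. Lemma 1 gives $\mathbb E\|w_R-\bar w_R\|^2\le Ch\sigma^2/E$. We conclude with $F(w)-F^\star\le\frac L2\|w\|^2$. ∎

### A.3 Proof of the lower bound (Theorem 2)

We construct a quantity that receives a positive increment in every round, whatever the coefficients. This idea is standard for obstructions to controllability [1], and Rajput et al. [11] use a monotone quantity against arbitrary permutations. Identity (5) below makes it work for coefficients of either sign.

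Until $\varepsilon$ is fixed, constants $c,C$ depend only on $B$. Put $S=\sum_rh_r$, $S_r=\sum_{s>r}h_s$ and $P_r=\prod_k(1-\eta_{r,k})$. Note that $b_r/2\le1-P_r\le b_r$.

For $j\ge1$,

$$e^{-4S}+\sum_re^{-4S_r}b_r^j\ge e^{-4}R^{1-j}.\tag{4}$$

Indeed, if $S\le1$, the first term suffices. Otherwise the rounds with $S_r<1$ have $\sum b_r\ge1$, and the second term suffices by Hölder's inequality.

**A family of instances.** Let $w=(x,y)$, with $x$ a vector and $y$ a scalar. Let $\delta=\sqrt\varepsilon$ and $w_0=(0,\delta)$. Define

$$F_i(w)=\tfrac12\langle x,Ax\rangle+\tfrac32y^2-\langle f_i,x\rangle-\delta\,y\,\phi_i(x)\,\chi(w),\qquad\phi_i(x)=\langle x,Qx\rangle+\langle c_i,x\rangle.$$

Here:

- $A$ and $Q$ are symmetric, with $I\preceq A\preceq2I$ and $\|Q\|\le3$;
- $\sum_if_i=0$, $\|f_i\|\le\sqrt2$ and $\|c_i\|\le3$;
- $\chi$ is a fixed smooth radial cutoff, equal to $1$ for $\|w\|\le4B$ and to $0$ for $\|w\|\ge8B$.

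The first three derivatives of the last term of $F_i$ are $O(\delta)$, uniformly in the dimension, and its gradient vanishes at $0$. For small $\varepsilon$, the assumptions therefore hold, with $w^\star=0$.

Each local step applies a linear map of norm at most $1-\eta$, common to all clients, and adds a vector of norm at most $3\eta$. Thus

$$\|w_{r+1}\|\le P_r\|w_r\|+3B(1-P_r).$$

All global and local iterates stay in the ball of radius $3B$, where $\chi=1$. With $Y=y/\delta$, a local step reads

$$x\leftarrow x+\eta\big(f_i-Ax+\varepsilon Y\nabla\phi_i(x)\big),\qquad Y\leftarrow Y+\eta\big(\phi_i(x)-3Y\big).$$

The same argument gives $|Y|\le C$ throughout.

Define the *ideal round* by solving

$$\dot x=f_i-Ax,\qquad\dot Y=\phi_i(x)-3Y$$

for time $h_r$ from $(x_r,Y_r)$, and aggregating with $\alpha_r$. Let $\Lambda=Y+V(x)$, where $V$ is a quadratic form of norm at most $1$. Write $\Lambda_r$ for its value at $w_r$, so that $\Lambda_0=1$. Let $G_r$ be its value after the ideal round minus $e^{-3h_r}\Lambda_r$.

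**Lemma 4.** Let $\omega=\max_i|\langle c_i,f_i\rangle|$. For small $\varepsilon$, there are $\gamma_r\in[e^{-4h_r},e^{-5h_r/2}]$ such that

$$\Lambda_{r+1}\ge\gamma_r\Lambda_r+G_r-C\varepsilon b_r\big(\|x_r\|^2+b_r^2+\omega b_r\big).$$

*Proof.* Write $h=h_r$, $b=b_r$ and $\rho=\|x_r\|+b$. Positions and speeds are bounded. Hence $\|x\|\le C\rho$ and $|Y|\le|Y_r|+Cb$ along both the actual and the ideal local paths.

Along an ideal path, $\|\ddot x\|\le C$. Also,

$$\ddot Y=\langle2Qx+c_i,f_i-Ax\rangle-3(\phi_i(x)-3Y)=O(\omega+\rho+|Y_r|).$$

Let $e_k$ and $e_k'$ be the errors in $x$ and $Y$ between local iterate $k$ and the ideal path at time $\sum_{l<k}\eta_l$. Taylor's formula gives

$$e_{k+1}\le(1-\eta_k)e_k+C\eta_k\big(\eta_k+\varepsilon(|Y_r|+b)\big),$$

$$e'_{k+1}\le(1-\eta_k)e'_k+C\eta_ke_k+C\eta_k^2(\omega+\rho+|Y_r|).$$

Use $\eta_k\le\varepsilon b$ and $\sum_{l<k}\eta_l\prod_{l<j<k}(1-\eta_j)\le b$. Then

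$$e_k\le C\varepsilon b(b+|Y_r|),\qquad e'_k\le C\varepsilon b^2(\omega+\rho+|Y_r|).$$

Aggregation multiplies these errors by at most $B$. The form $V$ is $C\rho$-Lipschitz on the relevant ball, and $|Y_r|\le|\Lambda_r|+\rho^2$. So the actual and ideal values of $\Lambda$ differ by at most

$$C\varepsilon b\,(|\Lambda_r|+\rho^2+\omega b).$$

If $h\le1$, take $\gamma_r=e^{-3h}-C\varepsilon h\operatorname{sign}\Lambda_r$. If $h>1$, take $\gamma_r=e^{-3h}$ and use $|\Lambda_r|\le C\le C\rho^2$. ∎

**Proof of (a).** Give half of the clients the sign $s_i=1$ and the others $s_i=-1$. Take $x=(x_1,x_2)$, write $\xi=x_1-x_2$, and set

$$A=\operatorname{diag}(1,2),\qquad f_i=s_i(1,1),\qquad\phi_i=\tfrac32x_1^2-2s_i\xi,\qquad V=x_1^2-x_2^2=2x_1\xi-\xi^2.$$

Then $\omega=0$. Consider an ideal round of length $h$ started at $(x_1,x_2,Y)$, and put

$$a=e^{-h},\qquad\bar a=1-a,\qquad u=\sum_i\alpha^is_i,\qquad\nu=ax_1+\tfrac12u\bar a.$$

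Client $i$ follows $\dot x_1=s_i-x_1$ and $\dot\xi=x_1-2\xi$. In particular, $x_1^2-2s_i\xi$ decays exactly as $e^{-2t}$. Splitting $\phi_i=(x_1^2-2s_i\xi)+\frac12x_1^2$, integrating and aggregating, we find

$$x_1^+=ax_1+u\bar a,\qquad\xi^+=a^2\xi+\bar a\nu,$$

$$Y^+-a^3Y=a^2\bar a\,(x_1^2-2u\xi)+\tfrac12\bar a\big(\nu^2-\tfrac14u^2\bar a^2+\tfrac13\bar a^2\big).$$

For the two parts of $V$, this gives

$$2x_1^+\xi^+-2a^3x_1\xi=2a^2\bar a\,u\xi+\bar a(2\nu^2+u\bar a\nu),$$

$$a^3\xi^2-(\xi^+)^2=\bar a\big(a(a\xi-\nu)^2-\nu^2\big).$$

Add the last three equations and substitute $ax_1=\nu-\frac12u\bar a$. For every real $u$, we obtain

$$\boxed{\,G=\bar a\Big[\tfrac52\nu^2+a(a\xi-\nu)^2+\tfrac18u^2\bar a^2+\tfrac16\bar a^2\Big].}\tag{5}$$

It follows that $G_r\ge cb_r(\|x_r\|^2+b_r^2)$. For $h\le1$, the first three squares control $x_1$ and $\xi$. For $h>1$, the last square suffices, because $x$ is bounded.

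For small $\varepsilon$, Lemma 4 now yields $\Lambda_{r+1}\ge\gamma_r\Lambda_r+cb_r^3$. By (4), $\Lambda_R\ge cR^{-2}$. Once $\varepsilon$ is fixed, $|\Lambda_R|\le C\|w_R\|$. Hence

$$F(w_R)-F^\star\ge\tfrac14\|w_R\|^2\ge cR^{-4}.$$

**Proof of (b).** Take the direct sum of the instance in (a) and two further blocks, with $\varepsilon$ small enough for all of them.

*Second block.* Use the same family with $x\in\mathbb R^N$ and

$$A=2I,\qquad f_i=c_i=e_i-p,\qquad Q=0,\qquad V=-\tfrac12\|x\|^2.$$

In an ideal round, client $i$ is at $x^i(t)=e^{-2t}x_r+\beta(t)f_i$, where $\beta(t)=(1-e^{-2t})/2$. The aggregated path is $\bar x(t)=e^{-2t}x_r+\beta(t)(\alpha_r-p)$. Since $\|f_i\|^2-\|\alpha_r-p\|^2=1-\|\alpha_r\|_2^2$,

$$\sum_i\alpha_r^i\langle f_i,x^i\rangle=\langle\alpha_r-p,\bar x\rangle+\beta(t)\big(1-\|\alpha_r\|_2^2\big).$$

Differentiating $\Lambda$ along the aggregated path gives

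$$G_r=\int_0^{h_r}e^{-3(h_r-t)}\Big[\tfrac12\|\bar x(t)\|^2+\beta(t)\big(1-\|\alpha_r\|_2^2\big)\Big]dt.$$

We have $\|\bar x\|^2\ge\frac12e^{-4t}\|x_r\|^2-\beta^2\|\alpha_r\|_2^2$. Also, $\int_0^{h_r}e^{-3(h_r-t)}\beta\,dt$ is of order $b_r^2$. Using the boundedness of $x_r$ when $h_r>1$, we get

$$G_r\ge cb_r(\|x_r\|^2+b_r)-Cb_r^2\|\alpha_r\|_2^2.$$

For small $\varepsilon$, Lemma 4 and (4) give, for every run,

$$\Lambda_R\ge\frac cR-CZ,\qquad Z:=\sum_re^{-5S_r/2}\,b_r^2\,\|\alpha_r\|_2^2.\tag{6}$$

*Third block.* Add a coordinate $z$ with loss $z^2/2$ for every client, started at $0$. Its gradient has independent noise, uniform on $\{\pm\sigma\}$. The other coordinates have no noise.

Since $\alpha_r$ is chosen before the noise of round $r$, all noise contributions to $z_R$ are orthogonal. The $E$ noise coefficients of one client in round $r$ sum to $1-P_r$, so their squares sum to at least $b_r^2/(4E)$. Moreover, $P_s^2\ge e^{-5h_s/2}$ when $\varepsilon\le1/3$. Therefore

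$$\mathbb Ez_R^2\ge\frac{\sigma^2}{4E}\,\mathbb EZ.\tag{7}$$

*Combining the blocks.* The expected error is at least a constant multiple of each of the following quantities.

1. $R^{-4}$, by (a).
2. $\min(R^{-2},\sigma^2/T)$. By (6), either $\mathbb E|\Lambda_R|\ge c/R$ in the second block, or $\mathbb EZ\ge c/R$ and (7) applies.
3. $\sigma^2/(NT)$. If $S>1$, this follows from $\|\alpha_r\|_2^2\ge1/N$, the proof of (4), and (7). If $S\le1$, the first block has $\Lambda_R\ge e^{-4}$, so the error is at least a constant.

The largest of these three quantities is at least $\Phi/2$. ∎

### A.4 Proof of Corollary 1

The lower bound is Theorem 2(b). For the upper bound, apply Lemma 1 to FedAvg with $h=8\ln R/(\mu R)$ and $A=1/N$. Its error is at most $C(R^{-2}+\sigma^2/(NT))\ln^2R$. Theorem 1 gives the other branch of $\Phi$. Both strategies are $\varepsilon$-fine when $E\ge1/\varepsilon$ and $3h\le1$. ∎

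### A.5 Proof of Theorem 3

**Proof of (a).** On $\mathbb R^N\times\mathbb R$, take

$$F_i(x,y)=\tfrac12\|x\|^2+\tfrac12y^2-x_i(1+y/2),\qquad w_0=(0,1).$$

The Hessians have spectrum in $[\frac12,\frac32]$. The optimum has $y^\star=2/(4N-1)\le1/N$ and $x_j^\star=2y^\star$, so Assumption 3 holds.

Local steps and nonnegative aggregation keep all coordinates nonnegative. After $k$ local steps, client $i$ therefore has $x_i\ge1-\prod_{l<k}(1-\eta_l)$. Hence

$$y_{r+1}\ge P_ry_r+\tfrac12\sum_k\eta_k\prod_{l>k}(1-\eta_l)\Big(1-\prod_{l<k}(1-\eta_l)\Big).$$

The sum is the probability of at least two successes in independent trials with probabilities $\eta_k$. Since $\eta_k\le b_r/2$, the trials split into two sets, each with $\sum\eta_k\ge b_r/4$. So the sum is at least $(1-e^{-b_r/4})^2\ge b_r^2/25$.

Also $P_r\ge e^{-2h_r}$. By (4), $y_R\ge e^{-4}/(50R)$. For $N\ge100e^4R$, it follows that $y_R-y^\star\ge e^{-4}/(100R)$. Strong convexity concludes.

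**Proof of (b).** Fix a smooth function $\psi$ on $\mathbb R^2$, supported in the unit disc, with $\psi(x,y)=y$ on the disc of radius $\frac12$. Choose $\delta\in(0,\frac14]$ so that the first two derivatives of $\delta\psi$ have norm at most $\frac14$. Set $\rho=\delta/(4BR)$ and $\varepsilon=\delta/(2B)$. With the signs $s_i$ of Appendix A.3, take

$$F_i(x,y)=\tfrac12(x^2+y^2)-s_ix-\delta\rho^2\psi(x/\rho,y/\rho),\qquad w_0=0.$$

Assumptions 1–3 hold, and $w^\star=(0,\delta\rho)$.

The last term has gradient of norm at most $\rho/4$, and it vanishes outside the strip $|x|\le\rho$. A step taken in this strip increases $s_ix$ by at least $\eta/2$. Once $s_ix>\rho$, this remains true for the rest of the round. The steps that one client takes in the strip during round $r$ thus have total rate at most $4\rho+\varepsilon b_r$. Therefore

$$|y_{r+1}|\le P_r|y_r|+\tfrac14B\rho\,(4\rho+\varepsilon b_r).$$

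Since $b_r\le2(1-P_r)$, iteration gives $|y_R|\le B\rho(\rho R+\varepsilon/2)=\delta\rho/2$. Hence $\|w_R-w^\star\|\ge\delta^2/(8BR)$, and strong convexity concludes. ∎
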